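\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\B}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{\bf The best rate of least squares with a fixed convex penalty under finitely many design moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $n$ observations, Gaussian noise, and $s$ active groups among $M$ groups of size $T$. The design vectors are i.i.d., isotropic, satisfy a small ball condition and have $q\ge2$ moments. For fixed $q$, we show that the worst-case prediction error of least squares with the best convex penalty chosen before seeing the data is of order
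\[
\sigma^2\min\Big\{1,\ \frac{s(T+\log(eM/s))}{n}+\Big(\frac{sTM^{2/q}}{n^2}\Big)^{q/(q+2)}\Big\}.
\]
Subset selection does not pay the last term, which can dominate by a power of $n$. The lower bound holds for all tuning parameters simultaneously. If the rate is below $c\sigma^2/\log M$, it also holds for all symmetric convex penalties chosen from the data. If the rate is below $c\sigma^2$, the group LASSO attains it, in a sharp oracle inequality whose tuning does not depend on the confidence level.
\end{abstract}

\section{Introduction}

Convex penalties are the usual substitute for subset selection in high-dimensional regression. Suppose that $p=MT$ coefficients are split into $M$ groups of size $T$, and that at most $s$ groups are nonzero. For every design, subset selection has prediction error at most of order $\sigma^2s(T+\log(eM/s))/n$. Under conditions on the design, the LASSO and the group LASSO have essentially the same error \cite{brt,lptv,slope}.

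Bellec, Lecu\'e and Tsybakov \cite{blt} gave a general theory of least squares (LS) estimators with convex penalty. Their oracle inequalities hold at all confidence levels for one tuning parameter, which is set from the median of the stochastic term. For random designs, they control the compatibility factor by the small ball method \cite{km}. The small ball condition itself asks for very few moments. Their applications ask for more: about $\log p$ moments for the LASSO, and a subgaussian design for the group LASSO \cite[Propositions 6.3 and 6.7]{blt}. This leaves two questions.
\begin{itemize}
\item[(i)] What remains of the oracle inequalities when the design has only a fixed number $q$ of moments?
\item[(ii)] If something is lost, can another convex penalty or another tuning rule recover it?
\end{itemize}

The closest work on (i) is that of Lecu\'e and Mendelson \cite{lm}. They used matrices with rare large entries to show that about $\log p/\log\log p$ moments do not suffice for basis pursuit to recover sparse vectors from the Gaussian number of noiseless measurements. Sufficient conditions for the usual LASSO rates under weak tail assumptions can be found in \cite{lm2,hw,kc}. Concerning (ii), Bellec \cite{bellec} identified two sources of error of a given convex penalty, the noise barrier and the large signal bias. Zhang, Wainwright and Jordan \cite{zwj} proved a polynomial loss for coordinate-separable penalties on an ill-conditioned deterministic design. Lower bounds for general convex penalties are known for Gaussian and right-rotationally invariant designs when $n$ is proportional to $p$ \cite{cm,tyr}.

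In this paper, we answer both questions for sparse and group sparse regression with Gaussian noise and isotropic small ball designs. The answer is the rate
\begin{equation}\label{eq:psi}
\psi=\psi_0+\psi_1,\qquad \psi_0=\frac{s(T+\log(eM/s))}{n},\qquad
\psi_1=\Big(\frac{sTM^{2/q}}{n^2}\Big)^{q/(q+2)} .
\end{equation}
For $n$ and $M$ larger than an absolute constant, we construct a design with $q$ moments on which every fixed convex penalty has error at least $c\sigma^2\min(1,\psi)$ for some $s$-sparse signal, however it is tuned (Theorem~\ref{th:lower}). If $\psi\le c/\log M$, the same is true of all symmetric convex penalties at once, so that choosing the weights of SLOPE from the data does not help either (Theorem~\ref{th:sym}). Conversely, if $\psi$ is below a constant, the group LASSO has error at most $C\sigma^2\psi$ on every design of the class (Theorem~\ref{th:upper}); here the constants depend on $q$ and on the other parameters of the class. For instance, with $s=T=1$, $p=n^2$ and four moments, the best convex rate is $n^{-2/3}$, while subset selection achieves $(\log n)/n$. Penalties that are both data dependent and asymmetric are not covered by the lower bounds, and Section~\ref{sec:weights} shows that they can do better.

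Our examples borrow the rare large entries of \cite{lm}, and the exponent $q/(q+2)$ comes from balancing the two effects described in \cite{bellec}. The comparison of a general penalty with an atomic norm through its level sets is known in noiseless recovery \cite{tg}. To apply it to the prediction error with arbitrary tuning, we add a coupling argument. For the upper bound, we keep the scheme of \cite{blt} but set aside a few rows of the design in the analysis, in the spirit of the regularization of random matrices in \cite{rv}.

\section{Statement of the problem}

We observe a matrix $\X\in\R^{n\times p}$ and the vector
\[
y=f+\xi,
\]
where $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\X$. The rows $X_1,\dots,X_n$ of $\X$ are i.i.d. In the lower bounds, $f=\X\beta^*$.

A vector $b\in\R^p$, $p=MT$, consists of blocks $b_1,\dots,b_M\in\R^T$. The blocks of $X_i$ are $X_{ij}$, and $\X_j$ is the $n\times T$ matrix with rows $X_{ij}$. We write $|\cdot|$ for the Euclidean norm, $\|h\|_n^2=|h|^2/n$ for $h\in\R^n$, and $\|b\|=\sum_j|b_j|$ for the group LASSO norm. For $1\le s\le M$, let $\Sigma_s$ be the set of vectors with at most $s$ nonzero blocks. Set
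\[
H_k=k(T+\log(eM/k)),\qquad 1\le k\le M .
\]
This sequence is increasing, $H_1\ge\log(eM)$, and $\psi_0=H_s/n$.

As in \cite{blt}, a \emph{convex penalty} is a convex function $F:\R^p\to\R$ together with a closed convex set $\B\subset\R^p$. We call it \emph{fixed} if it does not depend on $(\X,y)$. It may depend on $n,s,\sigma$ and on the law of the design. Its \emph{path} is the set
\[
\cS_F=\big\{b\in\B:\ |y-\X b|\le|y-\X b'|\ \text{ for all } b'\in\B \text{ with } F(b')\le F(b)\big\}.
\]
The path contains every minimizer over $\B$ of $\|\X b-y\|_n^2+\lambda F(b)$, for every $\lambda\ge0$. It also contains the constrained and square-root versions of these estimators. A lower bound over $\cS_F$ therefore applies to any tuning rule, even one that knows $\beta^*$. By convexity, each $b\in\cS_F$ satisfies
\begin{equation}\label{eq:opt}
\inr{y-\X b,\X(b'-b)}\le0\qquad\text{for all } b'\in\B\text{ with }F(b')\le F(b).
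\end{equation}

We consider the following class of designs.

\begin{assumption}\label{ass}
For some $q\ge2$, $L\ge1$, $\beta_0>0$ and $\kappa_0\in(0,1)$, the following holds for all $u\in\R^p$, $j\le M$ and $t>0$:
\[
\E\inr{X_1,u}^2=|u|^2,\qquad \bP\big(|\inr{X_1,u}|\ge\beta_0|u|\big)\ge\kappa_0,\qquad \bP\big(|X_{1j}|>tL\sqrt T\big)\le t^{-q}.
\]
\end{assumption}

The first two conditions are isotropy and the small ball condition. By the inequalities of Minkowski and Markov, the third holds if each coordinate of $X_1$ has $q$th absolute moment at most $L^q$. For $q=2$ it follows from isotropy. The blocks need not be independent.

The letters $c,C$ denote positive constants that may change from line to line.

\section{Basic tools}

This section contains one tool for the lower bounds and one for the upper bound. We take $\sigma=1$ throughout it.

For $z\in\R^p$, let $\|z\|_{(k)}$ be the sum of the $k$ largest among $|z_1|,\dots,|z_M|$. Then
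\begin{equation}\label{eq:topk}
\|z\|_{(k)}=\max\big\{\inr{z,v}:\ \|v\|\le k,\ \max_j|v_j|\le1\big\},
\end{equation}
and the maximum is attained on the compact set $A_k=\{v\in\Sigma_k:\max_j|v_j|\le1\}$. Define the event
\[
\Omega(d)=\Big\{\|\X^\top(\xi-h)\|_{(s)}\ge50\,d\sqrt{ns}\ \text{ for all } h\in\R^n\text{ with }|h|\le d\Big\}.
\]
It does not involve any penalty, and it grows as $d$ decreases.

If the rows are isotropic and $v\in A_s$ is deterministic, then $\E|\X v|^2=\E\inr{\xi,\X v}^2\le ns$. Hence, by Markov's inequality, for $d\ge1$ we have with probability at least $0.98$,
\begin{equation}\label{eq:fixed}
\inr{\xi-h,\X v}\le20\,d\sqrt{ns}\qquad\text{for all }|h|\le d .
\end{equation}

\begin{proposition}\label{prop:red}
Let the rows of $\X$ be isotropic and have a Lebesgue density, and let $n$ be larger than an absolute constant. Assume that $1\le d\le\sqrt n/20$ and $\bP(\Omega(d))\ge0.9$. Then for every fixed convex penalty there exists $\beta^*\in\Sigma_s$ such that, with probability at least $3/4$,
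\[
|\X(b-\beta^*)|>d\qquad\text{for all } b\in\cS_F .
\]
\end{proposition}

\begin{proof}
Let $\rho,R>0$ be numbers that will be chosen independently of the penalty. Let $\mathcal N\subset A_s$ be a finite $\rho$-net of $A_s$. For $v\in\mathcal N$ set
\[
m(v)=\min\{F(b):\ b\in\B,\ |b-Rv|\le\rho R\},
\]
with $\min\emptyset=+\infty$. Let $v^*$ maximize $m$ over $\mathcal N$, and take $\beta^*=Rv^*$. Call $b\in\cS_F$ \emph{accurate} if $h=\X(b-\beta^*)$ satisfies $|h|\le d$. We treat two kinds of accurate points separately.

\smallskip
{\it Case 1: $F(b)\ge m(v^*)$.} For each $v\in A_s$ there is then $b'\in\B$ with $F(b')\le F(b)$ and $|b'-Rv|\le2\rho R$. Insert $b'$ in \eqref{eq:opt}, use $y-\X b=\xi-h$ and $\X b=R\X v^*+h$, divide by $R$, and maximize over $v$. This gives
\[
\|\X^\top(\xi-h)\|_{(s)}\le\inr{\xi-h,\X v^*}+(|\xi|+d)\big(2\rho\|\X\|_{sp}+d/R\big),
\]
where $\|\cdot\|_{sp}$ is the spectral norm. Fix $\rho$ so small that, for all large $R$, the last term is at most $d\sqrt{ns}$ with probability at least $0.99$. Together with \eqref{eq:fixed}, this bounds the right-hand side by $21d\sqrt{ns}$, which is impossible on $\Omega(d)$. So an accurate point of this kind exists with probability at most $0.13$.

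\smallskip
{\it Case 2: $F(b)<m(v^*)$.} Such points lie in the deterministic convex set $\mathcal C=\{b\in\B:F(b)<m(v^*)\}$, which we may assume nonempty. This set does not meet the ball of radius $\rho R$ around $\beta^*$. Hence there is a deterministic unit vector $e$ with
\[
\inr{e,b-\beta^*}\ge\rho R\qquad\text{for all }b\in\mathcal C .
\]
Let $\mathcal E$ be the set of pairs $(\X,\xi)$ for which $\mathcal C$ contains an accurate point. It is a projection of a Borel set, so it is universally measurable. Take $20$ independent copies $\xi^1,\dots,\xi^{20}$ of $\xi$, independent of $\X$, and put
\[
\X^k=\X+\xi^ke^\top/(\rho R).
\]
For $n$ large, with probability at least $0.98$ we have, for all $k\ne l$,
\begin{equation}\label{eq:noises}
\inr{\xi^k,\xi^k-\xi^l}\ge n/2,\qquad|\xi^k|\le2\sqrt n,\qquad|\xi^k-\xi^l|\le2\sqrt n .
\end{equation}

We claim that, under \eqref{eq:noises}, at most one of the pairs $(\X^k,\xi^k)$ belongs to $\mathcal E$. Suppose that two of them do, with accurate points $b^k,b^l\in\mathcal C$ labelled so that $F(b^l)\le F(b^k)$. Write $h^k=\X^k(b^k-\beta^*)$, and similarly $h^l$. Then
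\[
\X^k(b^l-b^k)=h^l-h^k+\theta(\xi^k-\xi^l),\qquad\theta=\frac{\inr{e,b^l-\beta^*}}{\rho R}\ge1 .
\]
Inequality \eqref{eq:opt} for the $k$th problem, with $b'=b^l$, yields $\inr{\xi^k-h^k,\xi^k-\xi^l}\le2d|\xi^k-h^k|$. By \eqref{eq:noises}, this implies $n/2\le6d\sqrt n+2d^2$, which contradicts $d\le\sqrt n/20$. The claim follows.

Translation is continuous in $L^1$ and $\X$ has a density. Therefore the total variation distance between the laws of $(\X^k,\xi^k)$ and $(\X,\xi)$ tends to $0$ as $R\to\infty$, uniformly in $e$. Choose $R$ so that it is at most $0.03$. Averaging over $k$, we obtain $\bP((\X,\xi)\in\mathcal E)\le1/20+0.02+0.03=0.1$. The two cases together have probability at most $0.23$.
\end{proof}

The next proposition shows that, once about $n\psi$ rows are set aside, the stochastic term has the order needed for the rate $\psi$. Define
\[
\eps_i=\sign(\xi_i),\qquad\eta_i=\max(1,|\xi_i|),\qquad U=\{u\in\R^p:\|u\|\le\sqrt s,\ |u|\le1\}.
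\]

\begin{proposition}\label{prop:trim}
Let Assumption~\ref{ass} hold and let $\psi\le1$. There is a set $I\subset\{1,\dots,n\}$, depending only on $(\eta_i,X_i)_{i\le n}$, such that
\[
\E\sum_{i\notin I}\eta_i^2\le Cn\psi,\qquad\E\sup_{u\in U}\sum_{i\in I}\eps_i\eta_i\inr{X_i,u}\le Cn\sqrt\psi ,
\]
where $C$ depends only on $q$ and $L$.
\end{proposition}

\begin{proof}
Put $\ell=\log(eM/s)$, $\tau=n\sqrt{\psi/s}$ and $\alpha=n(\sqrt T/\tau)^q$. The inequalities $\psi\ge\psi_0$ and $\psi\ge\psi_1$ are equivalent to
\begin{equation}\label{eq:tau}
\tau^2\ge n(T+\ell)\qquad\text{and}\qquad M\alpha\le n\psi=s\tau^2/n .
\end{equation}
Let $Y_{ij}=\eta_iX_{ij}$ and $S_j=\sum_{i\in I}\eps_iY_{ij}$. Note that $\E\eta_i^2\le2$ and $\E\eta_i^4\le4$. For $u\in U$ and $t>0$,
\[
\sum_j\inr{S_j,u_j}\le t\sqrt s+\Big(\sum_j(|S_j|-t)_+^2\Big)^{1/2}.
\]
Since $\tau\sqrt s=n\sqrt\psi$, the second bound of the proposition will follow from
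\begin{equation}\label{eq:excess}
\E(|S_j|-C\tau)_+^2\le C\tau^2s/M,\qquad j=1,\dots,M .
\end{equation}

{\it Case 1: $q>2$.} Let $I=\{i:\max_j|Y_{ij}|\le\tau\}$. Conditioning on $\eta_i$, we have
\[
\E\big[\eta_i^2\mathbf 1\{|Y_{ij}|>t\}\big]\le C(\sqrt T/t)^q,\qquad t>0 .
\]
Thus $\E\sum_{i\notin I}\eta_i^2\le CM\alpha\le Cn\psi$.

Write $S_j=S_j'+S_j''$, where $S_j'$ collects the terms with $|Y_{ij}|\le\tau/\ell$. The vector $S_j'$ is a sum of independent centered vectors of norm at most $\tau/\ell$. It satisfies $\E|S_j'|\le\sqrt{2nT}$, and its variance in any direction is at most $2n$. By Talagrand's inequality \cite[Theorem 12.5]{blm}, $|S_j'|\le C(\sqrt{nT}+\sqrt{nx}+x\tau/\ell)$ with probability at least $1-e^{-x}$. Taking $x=t\ell$ and using \eqref{eq:tau}, we get $\bP(|S_j'|>Ct\tau)\le e^{-t\ell}$ for $t\ge1$. Integration proves \eqref{eq:excess} for $S_j'$.

Next, $|S_j''|\le\tau N_j$, where $N_j=\#\{i:|Y_{ij}|>\tau/\ell\}$ is binomial with mean $\mu\le C\ell^q\alpha$. We show that $\alpha$ is bounded by a power of $s/M$. By \eqref{eq:tau},
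\[
\alpha=n^{1-q/2}(nT/\tau^2)^{q/2}\le\min\big(n^{1-q/2},\ nT/\tau^2\big),\qquad\alpha\le\frac sM\,\frac{\tau^2}{n}.
\]
Since $\psi\le1$ implies $T\le n$, we obtain $\alpha^2\le sT/M\le(s/M)\,n\le(s/M)\,\alpha^{-2/(q-2)}$. That is, $\alpha\le(s/M)^\gamma$ with $\gamma=(q-2)/(2q-2)$, and hence $\mu\le Ce^{-\gamma\ell/2}$. With $k=\lceil2/\gamma\rceil$,
\[
\E(N_j-k)_+^2\le\sum_{m>k}m^2\mu^m/m!\le C\mu^k\le Cs/M .
\]
This proves \eqref{eq:excess} for $S_j''$, and therefore for $S_j$.

\smallskip
{\it Case 2: $q=2$.} Here the truncation level is adapted to each group. Let $k_j$ be the smallest integer $k\ge1$ such that $\sum_i\min(|Y_{ij}|^2,\tau^2/k)\le6\tau^2$, and let
\[
I=\{i:\ |Y_{ij}|^2\le\tau^2/k_j\text{ for all }j\}.
\]
Define $k_{ij}$ as $k_j$, but with row $i$ omitted from the sum and $6$ replaced by $5$. Then $k_j\le k_{ij}$, and $k_{ij}$ is independent of $(\eta_i,X_i)$. For fixed $j$ and $k$, the variables $\min(k|Y_{i'j}|^2/\tau^2,1)$, $i'\le n$, are independent and lie in $[0,1]$. Their means add up to at most $2k$. Chernoff's bound gives $\bP(k_{ij}>k)\le e^{2(e-1)k-5k}\le e^{-k}$, so that $\E k_{ij}\le2$. Consequently,
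\[
\E\sum_{i\notin I}\eta_i^2\le\sum_{i,j}\frac{\E\big[\eta_i^2|Y_{ij}|^2\big]\,\E k_{ij}}{\tau^2}\le\frac{8nMT}{\tau^2}=8M\alpha\le8n\psi .
\]

By the definition of $I$, we have $|S_j|^2\le6\tau^2+Q_j$, where $Q_j=\sum_{i\ne i'\in I}\eps_i\eps_{i'}\inr{Y_{ij},Y_{i'j}}$. The signs are independent of $I$ and of the $Y_{ij}$, so isotropy yields
\[
\E Q_j^2\le2\sum_{i\ne i'}\E\inr{Y_{ij},Y_{i'j}}^2\le8n^2T .
\]
Since $(|S_j|-3\tau)_+\le|Q_j|/(6\tau)$, we conclude that $\E(|S_j|-3\tau)_+^2\le n^2T/\tau^2=n\alpha\le\tau^2s/M$.
\end{proof}

\section{Lower bounds}

In this section, the blocks $X_{ij}$ are i.i.d. copies of a symmetric isotropic vector $Z\in\R^T$ that has a density. The rows are then isotropic and have a density. In the two lemmas below, $\sigma=1$. The first one measures the effect of the large blocks of the design.

\begin{lemma}\label{lem:spike}
There is an absolute constant $C_0\ge10^6$ such that the following holds. If
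\[
\max(s,C_0)\le K\le\frac{\min(n,M)}{C_0}\qquad\text{and}\qquad\bP\big(|Z|\ge\sqrt{nK/s}\big)\ge\frac K{nM},
\]
then $\bP(\Omega(d))\ge0.9$ for $d=\sqrt K/1000$.
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{nK/s}$ and choose $\tau'\ge\tau$ with $\bP(|Z|\ge\tau')=K/(nM)$. Call $(i,j)$ a spike if $|X_{ij}|\ge\tau'$. Let $\mathcal I$ be the set of spikes that share neither their row $i$ nor their group $j$ with another spike. The number of spikes is binomial with mean $K$. The expected number of spikes outside $\mathcal I$ is at most $K(K/n+K/M)\le2K/C_0$. Also, $\mathcal I$ is independent of $\xi$. By the inequalities of Chebyshev and Markov, if $C_0$ is large enough, then with probability at least $0.95$,
\begin{equation}\label{eq:count}
K/2\le\#\mathcal I\le2K,\qquad\sum_{(i,j)\in\mathcal I}|\xi_i|\ge K/4 .
\end{equation}

Define $u\in\R^p$ by $u_j=\sign(\xi_i)X_{ij}/|X_{ij}|^2$ for $(i,j)\in\mathcal I$, the other blocks being zero. Then $\X u=\zeta+\zeta'$. Here $\zeta_i=\sign(\xi_i)$ on the rows occurring in $\mathcal I$, $\zeta_i=0$ elsewhere, and
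\[
\zeta'_{i'}=\sum_{(i,j)\in\mathcal I,\ i\ne i'}\inr{X_{i'j},u_j}.
\]
The set $\mathcal I$ depends only on the norms of the blocks. Each pair $(i',j)$ appears at most once in these sums and is not a spike. Thus, by symmetry of $Z$, the summands carry independent random signs. By isotropy,
\[
\E\inr{\xi,\zeta'}^2=\E|\zeta'|^2\le\sum_{i,j}\sum_{i'\ne i}\E\Big[\mathbf 1\{|X_{ij}|\ge\tau'\}\frac{\inr{X_{i'j},X_{ij}}^2}{|X_{ij}|^4}\Big]\le\frac{nK}{\tau^2}=s\le K .
\]
So, with probability at least $0.9$, \eqref{eq:count} holds and both $|\zeta'|$ and $|\inr{\xi,\zeta'}|$ are at most $10\sqrt K$. On this event $|\X u|\le12\sqrt K$, and for $|h|\le d$,
\[
\inr{\xi-h,\X u}\ge K/4-10\sqrt K-12d\sqrt K\ge K/5 .
\]
The vector $v=s\tau u/(2K)$ satisfies $\|v\|\le s$ and $\max_j|v_j|\le1$. By \eqref{eq:topk}, we conclude that $\|\X^\top(\xi-h)\|_{(s)}\ge s\tau/10=100\,d\sqrt{ns}$.
\end{proof}

The second lemma measures the effect of the blocks of ordinary size.

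\begin{lemma}\label{lem:bulk}
Let $Z=Wg$, where $g\sim\mathcal N(0,I_T)$ and $W>0$ are independent, $\E W^2=1$ and $\E[W^2\mathbf 1\{W\le2\}]\ge\kappa>0$. There exist $c_*\in(0,1/20]$ and $C$, depending only on $\kappa$, such that the following holds. If $n,M\ge C$ and $1\le k\le M$, then with probability at least $0.9$,
\[
\|\X^\top(\xi-h)\|_{(k)}\ge50\,c_*\sqrt{nkH_k}\qquad\text{for all }|h|\le c_*\sqrt{\min(n,H_k)} .
\]
\end{lemma}

\begin{proof}
Write $\X_j=D_j\Gamma_j$, where $D_j={\rm diag}(W_{1j},\dots,W_{nj})$ and $\Gamma_j$ is a standard Gaussian matrix. Write the vector $(\xi_iW_{ij}\mathbf 1\{W_{ij}\le2\})_{i\le n}$ as $\nu_jm_j$ with $\nu_j\ge0$ and $|m_j|=1$. If $\nu_j>0$, then $\inr{\xi,D_jm_j}=\nu_j$ and $|D_jm_j|\le2$. Given $\xi$ and the $W_{ij}$, the vectors $g_j=\Gamma_j^\top m_j$ are i.i.d. $\mathcal N(0,I_T)$ and independent of the matrices $\Gamma_j'=(I_n-m_jm_j^\top)\Gamma_j$.

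Form $k$ disjoint batches of $\lfloor M/k\rfloor$ groups. Let $J$ consist of the maximizers of $|g_j|$ in the batches. The sum $\sum_{j\in J}|g_j|$ has mean at least $c\sqrt{kH_k}$, by the standard lower bound for Gaussian maxima. Its variance is at most $k$, by the Gaussian Poincar\'e inequality. Let
\[
J'=\{j\in J:\nu_j^2\ge\kappa n/2\},\qquad S=\sum_{j\in J'}|g_j| .
\]
By Chebyshev's inequality, $\bP(\nu_j^2<\kappa n/2)\le C/(\kappa^2n)$, and the $\nu_j$ are independent of the $g_j$. Since $H_k\ge\log M$, it follows that for large $n$ and $M$ we have $S\ge c\sqrt{kH_k}$ with probability at least $0.95$.

Let $v_j=g_j/|g_j|$ for $j\in J'$ and $v_j=0$ otherwise. Then
\[
\X v=\sum_{j\in J'}|g_j|D_jm_j+\zeta',\qquad\zeta'=\sum_{j\in J'}D_j\Gamma_j'v_j .
\]
Given $\xi$, the $W_{ij}$ and the $g_j$, the vectors $\Gamma_j'v_j$ are independent and centered, with covariance at most $I_n$. As $J$ is independent of $\xi$ and of the $W_{ij}$, both $\E|\zeta'|^2$ and $\E\inr{\xi,\zeta'}^2$ are at most $nk$. Hence, with probability at least $0.9$, we have $S\ge c\sqrt{kH_k}$ and, for all $h$,
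\[
\inr{\xi-h,\X v}\ge\big(\sqrt{\kappa n/2}-2|h|\big)S-10(1+|h|)\sqrt{nk}.
\]
The lemma follows from \eqref{eq:topk} on taking $c_*$ small and then $M$ large.
\end{proof}

\begin{theorem}\label{th:lower}
There exist absolute constants $c,C>0$ such that the following holds. Let $q\ge2$, $T\ge1$, $n,M\ge C$ and $1\le s\le M$. There is a design law, depending on these parameters, that satisfies Assumption~\ref{ass} with $L=\sqrt{2q}$, $\beta_0=1/4$, $\kappa_0=1/2$, as well as
\begin{equation}\label{eq:moments}
\big(\E|\inr{X_1,u}|^k\big)^{1/k}\le\sqrt{2k}\,|u|\qquad\text{for all }u\in\R^p,\ 2\le k\le q,
\end{equation}
and that has the following property. For every fixed convex penalty there exists $\beta^*\in\Sigma_s$ such that
\[
\bP\Big(\inf_{b\in\cS_F}\|\X(b-\beta^*)\|_n^2\ge c\,\sigma^2\min(1,\psi)\Big)\ge\frac34 .
\]
\end{theorem}

\begin{proof}
By rescaling the penalty, we may assume that $\sigma=1$. We construct $Z=Wg$ as in Lemma~\ref{lem:bulk}, with
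\begin{equation}\label{eq:W}
W\ge1/\sqrt2,\qquad\E W^q\le2,\qquad\kappa=1/4 .
\end{equation}
For such a design, $\inr{X_1,u}$ is conditionally centered Gaussian with variance $\sum_jW_{1j}^2|u_j|^2\ge|u|^2/2$. This gives the small ball condition. Minkowski's inequality gives \eqref{eq:moments}, and with it the tail condition in Assumption~\ref{ass}. By Proposition~\ref{prop:red}, it remains to find $d$ such that
\begin{equation}\label{eq:goal}
c\sqrt{n\min(1,\psi)}\le d\le\sqrt n/20,\qquad\bP(\Omega(d))\ge0.9 .
\end{equation}
Such a $d$ is at least $1$ when $n$ and $M$ are large, because $n\psi\ge\log M$.

\smallskip
{\it Case 1: $\min(1,\psi_1)\le C_0^2\psi_0$.} Then $\min(1,\psi)\le(1+C_0^2)\min(1,\psi_0)$. Take $W=1$. Lemma~\ref{lem:bulk} with $k=s$ gives \eqref{eq:goal} for $d=c_*\sqrt{\min(n,H_s)}$.

\smallskip
{\it Case 2: $\min(1,\psi_1)>C_0^2\psi_0$.} Set
\[
K=n\min(1,\psi_1)/C_0,\qquad x=\sqrt{nK/(sT)} .
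\]
Then $C_0sT\le K\le n/C_0$ and $x\ge1$. Since $q\ge2$, we always have
\begin{equation}\label{eq:npsi}
n\psi_1\le(sT)^{q/(q+2)}M^{2/(q+2)}\le\max(sT,M).
\end{equation}
In the present case $n\psi_1>sT$, so $K\le M/C_0$. The definition of $\psi_1$ also gives
\begin{equation}\label{eq:balance}
x^q\,\frac K{nM}=\Big(\frac K{n\psi_1}\Big)^{(q+2)/2}\le C_0^{-(q+2)/2}.
\end{equation}
Let $W_0=2x$ with probability $4K/(nM)$, and $W_0=1$ otherwise. By \eqref{eq:balance},
\[
1\le\E W_0^2\le\E W_0^q\le1+(4/C_0)^{(q+2)/2}\le2 .
\]
Thus $W=W_0/(\E W_0^2)^{1/2}$ satisfies \eqref{eq:W}. A chi-square variable exceeds its mean with probability at least $1/4$, so
\[
\bP\big(|Z|\ge\sqrt{nK/s}\big)\ge\bP(W\ge x)\,\bP(|g|^2\ge T)\ge K/(nM).
\]
Lemma~\ref{lem:spike} now gives \eqref{eq:goal} for $d=\sqrt K/1000$.
\end{proof}

In Theorem~\ref{th:lower}, the data may select one tuning parameter. The next result lets them select the whole penalty, provided that it treats all groups alike. Call a convex penalty \emph{symmetric} if $\B=\R^p$ and $F(b)$ depends only on the unordered list $|b_1|,\dots,|b_M|$. Examples are the group versions of the LASSO, SLOPE and the elastic net, with arbitrary parameters.

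\begin{theorem}\label{th:sym}
There exist absolute constants $c,C>0$ such that the following holds. Let $n,M\ge C$ and $\psi\le c/\log M$, and take the design constructed for Theorem~\ref{th:lower}. Let $\beta^*\in\Sigma_s$ have $s$ blocks of norm $3\sigma$. Then, with probability at least $3/4$,
\[
\|\X(b-\beta^*)\|_n^2\ge c\,\sigma^2\psi
\]
simultaneously for all symmetric convex penalties $F$ and all $b\in\cS_F$.
\end{theorem}

\begin{proof}
Let $\sigma=1$, $\beta^*=3v$ and $d=c'\sqrt{n\psi}$, where $c'$ is a small absolute constant. For large $M$ we have $1\le d\le\sqrt n/20$, and by \eqref{eq:npsi} we have $n\psi\le2\min(n,H_M)$. We use \eqref{eq:goal}, Lemma~\ref{lem:bulk} with $k=M$, and \eqref{eq:fixed}. With probability at least $0.77$, the event $\Omega(d)$ and inequality \eqref{eq:fixed} hold, $|\xi|\le2\sqrt n$, and
\begin{equation}\label{eq:full}
\|\X^\top(\xi-h)\|_{(M)}\ge50\,c_*M\sqrt{nT}\qquad\text{for all }|h|\le d .
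\end{equation}

On this event, suppose that $F$ is symmetric and that $b\in\cS_F$ satisfies $|h|\le d$, where $u=b-\beta^*$ and $h=\X u$. Put $z=\X^\top(\xi-h)$. Permute and rotate the blocks of $b$ so that they have the same order and directions as those of $z$. This does not change $F(b)$. Thus \eqref{eq:opt} and Chebyshev's sum inequality give, for every $k$,
\[
\frac1k\|z\|_{(k)}\|b\|_{(k)}\le\inr{z,b}=\inr{\xi-h,3\X v+h}\le63\,d\sqrt{ns}.
\]
Taking $k=s$ and using $\Omega(d)$, we get $\|b\|_{(s)}\le2s$. The block norms of $u$ on the support of $\beta^*$ therefore add up to at least $s$, so $|u|\ge\sqrt s$. Taking $k=M$ and using \eqref{eq:full}, we get $\|b\|\le Cd\sqrt{s/T}$. Since $sT\le n\psi$, it follows that
\begin{equation}\label{eq:cone}
\|u\|\le\|b\|+3s\le C\sqrt{n\psi/T}\,|u| .
\end{equation}

The set of unit vectors satisfying \eqref{eq:cone} has Gaussian mean width at most
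\[
C\sqrt{n\psi/T}\,\big(\sqrt T+\sqrt{2\log M}\big)\le\sqrt n/10,
\]
provided that $\psi\log M$ is small enough. In Case 2 of the construction, the expected number of blocks with $W_0\ne1$ is $4K\le4n/C_0$. Hence, in both cases, with probability at least $0.99$ there are at least $n/2$ rows that, given the $W_{ij}$, are i.i.d. $\mathcal N(0,\theta^2I_p)$ with $\theta^2\ge1/2$. Gordon's inequality \cite{gordon} states that a standard Gaussian matrix $\Gamma$ with $m$ rows satisfies $|\Gamma u|\ge\sqrt{m-1}-w-t$ on any given set of unit vectors of mean width $w$, with probability at least $1-e^{-t^2/2}$. Applied to these rows, it shows that with overall probability at least $0.98$, $|\X u|\ge\sqrt n\,|u|/3$ for all $u$ satisfying \eqref{eq:cone}. Then $|h|\ge\sqrt{ns}/3>d$, a contradiction.
\end{proof}

\section{Oracle inequalities}

We now return to general designs satisfying Assumption~\ref{ass}. In this section, all constants depend only on $q,L,\beta_0,\kappa_0$. We first bound the stochastic term. As in \cite[Proposition 3.1]{blt}, the confidence level enters only through the coefficient of $\|\X u\|_n$. Here this holds jointly over the noise and the design.

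\begin{proposition}\label{prop:noise}
Let Assumption~\ref{ass} hold and let $\psi\le1$. There is a constant $C_1\ge1$ such that, for every $t>0$, with probability at least $1-5\cdot2^{-t}$, for all $u\in\R^p$,
\[
\frac1n\inr{\xi,\X u}\le C_1\sigma\Big[\sqrt\psi\Big(\frac{\|u\|}{\sqrt s}+|u|\Big)+\sqrt{\psi+\frac tn}\ \|\X u\|_n\Big].
\]
\end{proposition}

\begin{proof}
Let $\sigma=1$ and $\rho=\sqrt{1+t/(n\psi)}$. For $J\subset\{1,\dots,n\}$ define
\[
V(J)=\E_\xi\sup\Big\{\sum_{i\in J}\xi_i\inr{X_i,u}:\ u\in\rho U,\ \sum_{i\in J}\inr{X_i,u}^2\le n\Big\}.
\]
This quantity depends only on the rows indexed by $J$. It is subadditive over disjoint unions, and $V(J)\le\sqrt{n\,\#J}$.

Let $I$ be the set of Proposition~\ref{prop:trim}. On $J\setminus I$ we use the Cauchy--Schwarz inequality. On $J\cap I$ we use the contraction principle \cite[Theorem 4.4]{lt} for the signs $\eps_i$, given $\X$ and the $|\xi_i|$. For every $J$, this gives
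\[
V(J)\le\E_\xi\Big[\rho\sup_{u\in U}\sum_{i\in I}\eps_i\eta_i\inr{X_i,u}+\Big(n\sum_{i\notin I}\eta_i^2\Big)^{1/2}\Big].
\]
The right-hand side does not depend on $J$. By Proposition~\ref{prop:trim} and Markov's inequality, the set $\mathcal G$ of designs with $\max_JV(J)\le C\rho n\sqrt\psi$ has probability at least $1/2$.

We apply Talagrand's two-point inequality \cite[Theorem 3.1.1]{tal}, which holds for any set $\mathcal G$ in a product probability space. It states that, with probability at least $1-2^{-t}\bP(\mathcal G)^{-2}$, there exist $\X',\X''\in\mathcal G$ such that $X_i\in\{X_i',X_i''\}$ for all but at most $t$ indices $i$. On this event, subadditivity gives
\[
V(\{1,\dots,n\})\le2C\rho n\sqrt\psi+\sqrt{nt}.
\]
Given $\X$, the supremum defining $V(\{1,\dots,n\})$ is a $\sqrt n$-Lipschitz function of $\xi$. It therefore exceeds its mean by more than $\sqrt{2nt}$ with probability at most $e^{-t}$. Altogether, it is at most $C\rho n\sqrt\psi$ with probability at least $1-5\cdot2^{-t}$. By homogeneity, on this event, for all $u$,
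\[
\inr{\xi,\X u}\le Cn\sqrt\psi\,\max\big(\|u\|/\sqrt s,\ |u|,\ \rho\|\X u\|_n\big).\qedhere
\]
\end{proof}

Next we control the compatibility factor. We follow the small ball argument of \cite{km}, as presented in \cite[Theorem 5.3]{blt}, and remove the rows outside $I$ after symmetrization.

\begin{proposition}\label{prop:re}
Let Assumption~\ref{ass} hold. There is a constant $c>0$ such that, if $c_0\ge1$ and $\psi\le c/c_0^2$, then with probability at least $1-\exp(-n\kappa_0^2/8)$,
\[
\|\X u\|_n^2\ge\frac{\beta_0^2\kappa_0}8|u|^2\qquad\text{for all $u$ with }\|u\|\le c_0\sqrt s\,|u| .
\]
\end{proposition}

\begin{proof}
It is enough to consider the set $\mathcal U$ of unit vectors in $c_0U$. Let $\phi(t)=\min(1,(2|t|/\beta_0-1)_+)$ and
\[
G=\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\big[\E\phi(\inr{X_i,u})-\phi(\inr{X_i,u})\big].
\]
The function $\phi$ takes values in $[0,1]$, vanishes at $0$ and is $(2/\beta_0)$-Lipschitz. The signs $\eps_i$ are independent of $(\X,I)$. Symmetrization and the contraction inequality \cite[Theorem 11.6]{blm} yield
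\[
\E G\le\frac2n\,\E(n-\#I)+\frac{4c_0}{n\beta_0}\,\E\sup_{u\in U}\sum_{i\in I}\eps_i\inr{X_i,u}.
\]
Since $\eta_i\ge1$, inserting the factors $\eta_i$ can only increase the last expectation. Proposition~\ref{prop:trim} then gives $\E G\le C(\psi+c_0\sqrt\psi)\le\kappa_0/4$. By the bounded difference inequality, $G\le\kappa_0/2$ with the stated probability. It remains to note that $t^2\ge(\beta_0^2/4)\phi(t)$, and that $\E\phi(\inr{X_1,u})\ge\kappa_0$ for $u\in\mathcal U$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass} hold. There exist $c,C,a_0>0$, depending only on $q,L,\beta_0,\kappa_0$, such that the following holds. Let $\psi\le c$, $a\ge a_0$ and $\lambda=a\sigma\sqrt{\psi/s}$. Let $\hat\beta$ minimize $\|\X b-y\|_n^2+\lambda\|b\|$ over $\R^p$. Then for any $f$ and any $\delta\in(0,1)$, with probability at least $1-\delta-\exp(-n\kappa_0^2/8)$, for all $\beta\in\Sigma_s$,
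\[
\|\X\hat\beta-f\|_n^2+\frac\lambda4\|\hat\beta-\beta\|\le\|\X\beta-f\|_n^2+C\sigma^2\Big(a^2\psi+\frac{\log(1/\delta)}n\Big).
\]
\end{theorem}

\begin{proof}
Take $a_0=4C_1$ and $t=\log_2(5/\delta)$. We work on the events of Propositions~\ref{prop:noise} and~\ref{prop:re}, with $c_0=10$. Let $\beta\in\Sigma_s$ and $u=\hat\beta-\beta$. By \cite[Proposition 3.2]{blt},
\begin{equation}\label{eq:basic}
\|\X\hat\beta-f\|_n^2-\|\X\beta-f\|_n^2\le\frac2n\inr{\xi,\X u}+\lambda\|\beta\|-\lambda\|\hat\beta\|-\|\X u\|_n^2 .
\end{equation}
Moreover, $\|\beta\|-\|\hat\beta\|\le2\sqrt s\,|u|-\|u\|$ and $2C_1\sigma\sqrt\psi\le\lambda\sqrt s/2$. After adding $\lambda\|u\|/4$ to both sides of \eqref{eq:basic}, the right-hand side is at most
\[
\frac\lambda4\big(10\sqrt s\,|u|-\|u\|\big)+2C_1\sigma\sqrt{\psi+t/n}\,\|\X u\|_n-\|\X u\|_n^2 .
\]
If the first term is positive, Proposition~\ref{prop:re} applies to $u$. So in all cases this term is at most $Ca\sigma\sqrt\psi\,\|\X u\|_n$. Maximizing over $\|\X u\|_n$, we obtain the bound $C\sigma^2(a^2\psi+t/n)$. The theorem follows, since $\psi\ge1/n$.
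\end{proof}

If $\psi>c$ and $f=\X\beta^*$, the unpenalized LS estimator has error at most $|\xi|^2/n$, which is of order $\sigma^2$. Thus, for fixed $q$, $L\ge\sqrt{2q}$, $\beta_0\le1/4$ and $\kappa_0\le1/2$, Theorems~\ref{th:lower} and~\ref{th:upper} match for all $s$ and $T$ and all large $n$ and $M$. In the worst case over the designs of Assumption~\ref{ass} and over $\beta^*\in\Sigma_s$, the median error of the best fixed convex penalty, with the best tuning, is of order $\sigma^2\min(1,\psi)$.

\section{Examples}

\subsection{LASSO}

Let $T=1$ and $M=p$. The term $\psi_1$ is at most of the order of $\psi_0$ exactly when
\[
p\lesssim s\,n^{q/2-1}\big(\log(ep/s)\big)^{q/2+1}.
\]
Beyond this dimension, the worst-case rate of the best fixed convex penalty grows as a power of $p$, until it reaches $\sigma^2$. For $q=2$, it is $\sigma^2\min(1,\sqrt{sp}/n)$.

The constants in Theorem~\ref{th:lower} do not depend on $q$. We may therefore take $q=\log p/\log n$ when $p\ge n^2$, and then $\psi_1\ge1$. For example, let $s=1$ and $n=\lceil\log^2p\rceil$. The design has subgaussian moments in every direction up to order about $\log p/(2\log\log p)$. Subset selection is consistent, but no fixed convex penalty is uniformly consistent. Hence a change of penalty cannot reduce the $\log p$ moments of \cite[Proposition 6.3]{blt} by more than a factor of order $\log\log p$. This is the analog, for all convex penalties and the prediction error, of the obstruction found in \cite{lm} for basis pursuit.

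\subsection{Group LASSO}

For fixed $c_0$, the condition of Proposition~\ref{prop:re} reads
\[
n\gtrsim s\big(T+\log(eM/s)\big)+\sqrt{sT}\,M^{1/q}.
\]
If $M\lesssim(sT)^{q/2}$, this is the sample size of \cite[Proposition 6.7]{blt}, now without the subgaussian assumption. The Gaussian \emph{rate} obeys a different condition: for $T\ge\log(eM/s)$, we have $\psi_1\lesssim\psi_0$ exactly when $M\lesssim sT\,n^{q/2-1}$. In particular, under isotropy and the small ball condition alone, $\psi$ is of order $(sT+\sqrt{sp})/n$. Two moments thus suffice for the Gaussian rate when $M\lesssim sT$.

\subsection{Student design}

The design of Theorem~\ref{th:lower} depends on $n,M,s$. The same rate also occurs for a single classical law.

\begin{corollary}
Let $q>2$, and let the blocks be i.i.d. Student vectors $Z=Wg$, where $W^2=(q-2)/\chi_q^2$. Then Theorem~\ref{th:upper} applies, and the lower bound of Theorem~\ref{th:lower} holds for every fixed convex penalty when $n,M\ge C$. All constants depend only on $q$.
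\end{corollary}

\begin{proof}
We have $cx^{-q}\le\bP(W\ge x)\le Cx^{-q}$ for $x\ge1$. Conditioning on $g$ gives the tail condition in Assumption~\ref{ass}. For $|u|=1$, concavity of the square root gives $\E|\inr{X_1,u}|\ge\sqrt{2/\pi}\,\E W$. The small ball condition follows by the Paley--Zygmund inequality.

For the lower bound, repeat the proof of Theorem~\ref{th:lower} with this $W$, and with $C_0$ replaced by a larger constant depending on $q$. In Case 1, Lemma~\ref{lem:bulk} applies with $\kappa$ depending on $q$. In Case 2, inequality \eqref{eq:balance} gives $\bP(W\ge x)\ge cx^{-q}\ge4K/(nM)$, so Lemma~\ref{lem:spike} applies.
\end{proof}

Suppose that $\psi_0\le\psi_1\le c$. The tuning parameter of Theorem~\ref{th:upper} is then of order $\sigma\sqrt T(M/\psi)^{1/q}/n$. The largest block of the Student design has norm of order $\sqrt T(nM)^{1/q}$, so the median of $\max_j|\X_j^\top\xi|/n$ is at least of order $\sigma\sqrt T(nM)^{1/q}/n$. The median rule of \cite[Theorem 4.3]{blt} therefore exceeds our choice by a factor at least of order $(n\psi)^{1/q}$.

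\subsection{Weights computed from the design}\label{sec:weights}

The lower bounds require the penalty to be either fixed or symmetric. The familiar standardization of columns shows that one of these restrictions is needed.

Let $T=1$, $\omega_j=\max(1,\|\X_j\|_n)$ and $F(b)=\sum_j\omega_j|b_j|$. Take $\lambda=C\sigma\sqrt{\log(ep)/n}$ with $C$ large, and $f=\X\beta^*$ with $\beta^*\in\Sigma_s$. With probability at least $0.98$, we have $2|\X_j^\top\xi|/n\le\lambda\omega_j/2$ for all $j$, and the $\omega_j^2$ add up to at most $200s$ over the support of $\beta^*$. Inequality \eqref{eq:basic} holds with $F$ in place of $\|\cdot\|$. For $u=\hat\beta-\beta^*$, it then gives
\[
2\|\X u\|_n^2\le\frac\lambda2\big(60\sqrt s\,|u|-\|u\|\big).
\]
If Assumption~\ref{ass} holds and $\psi$ is below a constant, Proposition~\ref{prop:re} yields $\|\X u\|_n^2\le C\sigma^2s\log(ep)/n$ with probability at least $0.98-\exp(-n\kappa_0^2/8)$. For the Student design with $q=4$, $s=1$ and $p=n^2$, the standardized LASSO thus has error at most of order $\sigma^2(\log n)/n$. Every fixed convex penalty, however tuned, has worst-case error at least of order $\sigma^2n^{-2/3}$.

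\end{document}
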